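# Unanimous improvement of lotteries under cumulative prospect theory with increasing elasticities

Claude

*Autonomous unpublished manuscript*

## Abstract

A lottery is sold to people who perceive money and chance differently, but the known characterization of the optimal lottery under *cumulative prospect theory (CPT)* assumes identical buyers. In this study, we treat arbitrary populations of *regular* buyers, defined by increasing-elasticity conditions that hold for concave power value functions with Prelec weighting. We prove that any lottery with $N$ tickets can be replaced, without knowledge of the population, by one with a single loss level and gains that are log-convex in log-rank. Every regular buyer weakly prefers the replacement, the ticket price does not rise, and the total profit falls by at most the price of one ticket. Conversely, every profitable lottery of this form with a positive gain is the unique optimum for some regular buyer under a price cap. As applications, we reduce price-capped design that must satisfy every member of a regular population to convex programming, with an error of at most twice the cap. We also show that not knowing a regular buyer's preferences costs a factor $\Theta(\log\log n)$ in the budget for $n$ gains.

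## 1 Introduction

The seller of a lottery announces one price and one table of prizes to the whole public. A theory of lottery design should therefore explain which tables are profitable when buyers disagree about their value.

CPT [20] is a standard model of such buyers. Akiyama, Obara, and Kawase [1] solved the design problem for identical CPT buyers with power value functions. Their optimal lottery has three parts: a single loss level, a block of equal gains, and a ladder of larger gains. They left heterogeneous buyers and other value functions open. Their experiments show why this matters: after a small random perturbation of the parameters, about half of the buyers reject the optimal lottery.

Heterogeneity is a structural obstacle. Each type of buyer contributes a nonconvex participation constraint, and one expects the number of loss levels to grow with the number of types. This study shows that a familiar behavioral property, increasing elasticity, removes the obstacle.

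### 1.1 Our contributions

We call a buyer *regular* if the buyer satisfies the elasticity conditions of Definition 1. We call a lottery *canonical* if its losses are all equal and its gains form a convex curve on a log-log plot against rank.

Our main result, Theorem 5, has two parts. First, an explicit procedure turns any lottery into a canonical one that **all regular buyers weakly prefer simultaneously**. The procedure uses no preference parameters and does not raise the price. It reduces the profit from all $N$ tickets by at most the price of one ticket. Second, every profitable canonical lottery with a positive gain is the unique optimum for some regular buyer under a price cap, so none of these lotteries can be discarded. Hence, up to one ticket, regular populations need no lottery shapes beyond those that are optimal for single buyers.

We give two applications. Under a price cap $B$, the best profit from a lottery accepted by any given set of regular buyers is obtained within $2B$ by solving $N^2$ convex programs (Theorem 10). Moreover, one explicit table of $n$ gains is at least as attractive to every regular buyer as that buyer's individually optimal table, at $O(\log\log n)$ times the cost. This order is tight (Theorem 12).

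Finally, the usual inverse S-shape cannot replace regularity. With concave weighting functions that are not regular, lotteries with a single loss level may earn only an $O(1/\log N)$ fraction of the optimal profit when all buyers must accept (Proposition 11).

### 1.2 Related studies

Quiggin [19] and Dennery and Direr [5] studied lottery design under rank-dependent expected utility (RDEU). Azevedo and Gottlieb [2] showed that unrestricted gambles can extract unbounded profit from a CPT buyer. The closest work is [1], whose ticket model we adopt. The two preference classes are not nested: [1] allows any inverse S-shaped weighting, while we restrict the weighting and allow non-power value functions. Table 1 summarizes the comparison.

**Table 1.** Characterizations of optimal lotteries.

| | Framework | Buyers |
|---|---|---|
| Quiggin [19] | RDEU | identical |
| Dennery and Direr [5] | RDEU | identical |
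| Akiyama et al. [1] | CPT, power value | identical |
| **This work** (up to one ticket) | **CPT, regular** | **any population** |

Two-valued losses are known to be optimal in several single-agent problems, such as portfolio selection [9] and random pricing [7]. Chawla et al. [4] obtained menus of binary lotteries for a buyer with a private value. Our two-valued loss is instead computed from the original lottery alone and serves a whole class of preferences. Liu et al. [15] studied the sale of an item to a buyer with unknown risk attitudes, and Lockwood et al. [16] studied lottery demand and design empirically.

In spirit, our result resembles the comonotonic improvement theorem for risk-averse agents [12] and its counter-monotonic counterpart for risk-seeking agents [13]. Those theorems rest on the convex order, whereas regular buyers need be neither risk averse nor risk seeking. Stochastic dominance for prospect theory was studied in [3, 14].

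We borrow two tools. The treatment of gains adapts the variational argument for log-concave projections [6, Remark 2.3] to log-convex sequences. The treatment of losses uses a classical inequality for decreasing functions [8]. We prove what we need of both.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and use natural logarithms. A positive function $f$ is *geometrically convex* if $s\mapsto\log f(e^s)$ is convex. For differentiable $f$, this means that the elasticity $tf'(t)/f(t)$ is nondecreasing.

### 2.1 Cumulative prospect theory

A *lottery* $u$ consists of $N$ equally likely outcomes, each being a prize minus the ticket price. We list the sizes of its losses as $y_1\ge\dots\ge y_\ell>0$ and its gains as $x_1\ge\dots\ge x_{N-\ell}\ge0$.

**Value functions.** A buyer assigns the value $V(x)$ to a gain $x$ and $-\bar V(y)$ to a loss $y$. Both $V$ and $\bar V$ are continuous, strictly increasing, and concave on $[0,\infty)$, and they vanish at $0$. Loss aversion is included in $\bar V$.

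**Decision weights.** The weighting functions $W,\bar W\colon[0,1]\to[0,1]$ are strictly increasing and fix $0$ and $1$. They define
$$h_j=W\!\left(\tfrac jN\right)-W\!\left(\tfrac{j-1}N\right),\qquad \bar h_j=\bar W\!\left(\tfrac jN\right)-\bar W\!\left(\tfrac{j-1}N\right)\qquad(j\in[N]).$$

**CPT utility.** The utility of the buyer $\theta=(V,\bar V,W,\bar W)$ is
$$U_\theta(u)=G_\theta(x)-L_\theta(y),\qquad G_\theta(x)=\sum_j h_jV(x_j),\qquad L_\theta(y)=\sum_i\bar h_i\bar V(y_i).$$

### 2.2 Regular buyers

Define the *log-rank* of position $j$ by
$$z_j=\int_{j-1}^j\log t\,dt .$$
It satisfies $\log j-1\le z_j\le\log j$. For $j\ge2$, define $\tau_j\in(0,1)$ by $z_j=(1-\tau_j)z_{j-1}+\tau_jz_{j+1}$. A nonnegative vector $(a_1,\dots,a_n)$ is *rank-convex* if
$$a_j\le a_{j-1}^{1-\tau_j}a_{j+1}^{\tau_j}\qquad(1<j<n).$$
For a positive vector, this says that $\log a_j$ is a convex function of $z_j$. A nonincreasing rank-convex vector is either positive or of the form $(c,0,\dots,0)$.

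**Definition 1.** A buyer is *regular* if both of the following hold.

- **(L)** $\bar V$ is geometrically convex on $(0,\infty)$, and $\bar W$ is geometrically convex on $(0,1]$.
- **(G)** $V$ has a geometrically convex derivative on $(0,\infty)$, and $(h_1,\dots,h_N)$ is rank-convex.

The condition on $\bar W$ is *subproportionality*, which Kahneman and Tversky [10] postulated to explain the common-ratio effect. The condition on $\bar V$ is the increasing elasticity postulated by Loewenstein and Prelec [17]. The condition on $V$ says that relative risk aversion is nonincreasing. The next lemma gives a sufficient condition for the remaining requirement.

**Lemma 2.** *If $W$ is absolutely continuous and $W'$ is geometrically convex on $(0,1)$, then $(h_1,\dots,h_N)$ is rank-convex for every $N$.*

*Proof.* Fix $1<j<N$ and put $\tau=\tau_j$. We first show that
$$\frac{\tau}{1-\tau}=\frac{z_j-z_{j-1}}{z_{j+1}-z_j}\le\frac{j+1}{j-1},$$
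which is equivalent to $(2\tau-1)j\le1$. For $j=2$, the ratio is $\log4/\log(27/16)<3$. For $j\ge3$, we use
$$z_{j+1}-z_j=\int_0^1\!\!\int_0^1\frac{ds\,dt}{j-1+s+t}.$$
Comparing integrands bounds the ratio by $(j-1)/(j-2)$, which is at most $(j+1)/(j-1)$.

On the interval $(j-1,j)$, let $a(t)=\log t$ and $b(t)=(1-\tau)\log(t-1)+\tau\log(t+1)$. Both functions integrate to $z_j$, and
$$b'(t)-a'(t)=\frac{1-(2\tau-1)t}{t(t^2-1)}\ge0 .$$
The function $f(s)=W'(e^s/N)/N$ is log-convex, hence convex. Writing $f'$ for its right derivative, we have
$$\int_{j-1}^j\big(f(b)-f(a)\big)\,dt\ge\int_{j-1}^j f'(a)\,(b-a)\,dt\ge0 .$$
The last step is Chebyshev's inequality: both factors are nondecreasing, and the second integrates to zero. By log-convexity and Hölder's inequality,
$$h_j=\int_{j-1}^j f(a)\,dt\le\int_{j-1}^j f(\log(t-1))^{1-\tau}f(\log(t+1))^{\tau}\,dt\le h_{j-1}^{1-\tau}h_{j+1}^{\tau}.\qquad\square$$

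**Example 3.** The value functions $V(x)=x^\alpha$ and $\bar V(y)=\lambda y^\beta$ meet the conditions for all $\alpha,\beta\in(0,1]$ and $\lambda>0$. So do positive combinations of such powers, since sums of log-convex functions are log-convex [11].

Prelec's function [18] is $W(p)=\exp(-c(-\log p)^\gamma)$ with $c>0$ and $\gamma\in(0,1]$. Both
$$\log W(e^s)=-c(-s)^\gamma\quad\text{and}\quad\log W'(e^s)=\log(c\gamma)+(\gamma-1)\log(-s)-c(-s)^\gamma-s$$
are convex in $s<0$. Thus every buyer with these value and weighting functions is regular. The parameters may differ between gains and losses.

## 3 Formulation

As in [1], the *ticket price* $P(u)$ is the largest loss $y_1$, or $0$ if there is no loss. The seller's *profit* from the $N$ tickets is
$$\Pi(u)=\sum_iy_i-\sum_jx_j .$$
Let $\Theta$ be a finite set of buyers with given population shares, and let $D(u)$ be the share with $U_\theta(u)\ge0$. For a price cap $B>0$, we consider two problems. In the first, the seller trades participation against margin:
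$$\max\ D(u)\,\Pi(u)\quad\text{subject to}\quad P(u)\le B. \tag{1}$$
In the second, every buyer must accept:
$$\max\ \Pi(u)\quad\text{subject to}\quad P(u)\le B,\quad U_\theta(u)\ge0\ \ (\theta\in\Theta). \tag{2}$$
Both maxima are attained, because the utilities are continuous and the lotteries with $\Pi\ge0$ and $P\le B$ form a compact set. For $|\Theta|=1$, both reduce to the price-capped problem of [1].

**Definition 4.** A lottery is *canonical* if all its losses are equal and its gain vector is rank-convex.

In a canonical lottery, each ticket either wins nothing or returns at least its price.

## 4 Analysis and algorithm

In this section, we prove the following theorem.

**Theorem 5.**

**(a)** *For every lottery $u$, there is a canonical lottery $\hat u$ with the same number of tickets, depending only on $u$, such that*
$$P(\hat u)\le P(u),\qquad \Pi(\hat u)\ge\Pi(u)-P(\hat u),$$
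*and $U_\theta(\hat u)\ge U_\theta(u)$ for every regular buyer $\theta$.*

**(b)** *Let $u$ be a canonical lottery with $\Pi(u)>0$ and at least one positive gain. Then there is a regular buyer $\theta$ such that $u$ is the unique optimum of (2) with $\Theta=\{\theta\}$ and $B=P(u)$.*

We analyze gains in Section 4.1 and losses in Section 4.2. Parts (a) and (b) are proved in Sections 4.3 and 4.4.

### 4.1 Analysis of gains

Let $x_1\ge\dots\ge x_n\ge0$ with $n\le N$. If $n\le2$ or $x_2=0$, then $x$ is already rank-convex, and we set $\hat x=x$. Otherwise, write
$$\Delta_j\phi=(1-\tau_j)\phi_{j-1}+\tau_j\phi_{j+1}-\phi_j$$
and consider the convex program
$$\max_{\phi\in\mathbb R^n}\ \sum_{j=1}^n\big(x_j\phi_j-e^{\phi_j}\big)\quad\text{subject to}\quad\Delta_j\phi\ge0\ \ (1<j<n). \tag{3}$$
We set $\hat x_j=e^{\phi_j}$, where $\phi$ is its optimal solution.

**Theorem 6.** *The vector $\hat x$ is well defined, nonincreasing, and rank-convex. It has the same sum as $x$, and $G_\theta(\hat x)\ge G_\theta(x)$ for every buyer satisfying (G).*

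*Proof.* We may assume $n\ge3$ and $x_2>0$.

*Existence.* Each term of the objective is bounded above and tends to $-\infty$ as $\phi_j\to\infty$. The first two terms also tend to $-\infty$ as $\phi_j\to-\infty$. On a feasible superlevel set, therefore, all coordinates are bounded above, and $\phi_1,\phi_2$ are bounded below. By convexity, the other coordinates lie on or above the line through $(z_1,\phi_1)$ and $(z_2,\phi_2)$. The set is thus compact, and strict concavity gives a unique optimum $\phi$.

*Optimality condition.* Call $j$ a *knot* if $\Delta_j\phi>0$. Call $\psi\in\mathbb R^n$ *admissible* if $\Delta_j\psi\ge0$ for every $1<j<n$ that is not a knot. Then $\phi+\varepsilon\psi$ is feasible for small $\varepsilon>0$. Differentiating at $\varepsilon=0$ gives
$$\sum_j(\hat x_j-x_j)\psi_j\ge0\qquad\text{for every admissible }\psi. \tag{4}$$
Taking $\psi=\pm(1,\dots,1)$ shows that the sums agree.

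*Monotonicity.* By convexity, it suffices to show $\phi_n\le\phi_{n-1}$. Suppose otherwise. Let $a$ be the largest knot, or $a=1$ if there is none. Then $\hat x_j$, and hence $\hat x_j-x_j$, is strictly increasing on $a\le j\le n$.

Let $\bar z$ be the average of $z_a,\dots,z_n$. Put $\psi_j=\bar z-z_j$ for $j\ge a$ and $\psi_j=0$ for $j<a$. Since $\psi_a>0$, we have $\Delta_j\psi\ge0$ for all $j\ne a$, so $\psi$ is admissible. By Chebyshev's sum inequality, the left-hand side of (4) is negative. This is a contradiction.

*Improvement.* Given a buyer satisfying (G), put $\psi_j=h_jV'(\hat x_j)$. If $j$ is not a knot, then $\hat x_j=\hat x_{j-1}^{1-\tau_j}\hat x_{j+1}^{\tau_j}$. Condition (G) and the AM–GM inequality give
$$\psi_j\le\psi_{j-1}^{1-\tau_j}\psi_{j+1}^{\tau_j}\le(1-\tau_j)\psi_{j-1}+\tau_j\psi_{j+1}.$$
Hence $\psi$ is admissible. The concavity of $V$ and (4) yield
$$G_\theta(\hat x)-G_\theta(x)\ge\sum_jh_jV'(\hat x_j)(\hat x_j-x_j)\ge0.\qquad\square$$

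### 4.2 Analysis of losses

For losses, we allow arbitrary probabilities. Let $Y\ge0$ be a random loss with finitely many values, maximum $b$, and mean $\mu>0$. With $S(t)=\Pr[Y>t]$, its disutility is
$$L_\theta(Y)=\int_0^b\bar W(S(t))\,d\bar V(t).$$
Summation by parts shows that this agrees with Section 2.1. Define
$$p=\exp\left(\frac1\mu\int_0^bS(t)\log S(t)\,dt\right),\qquad q=\frac\mu p . \tag{5}$$

**Theorem 7.** *We have $\Pr[Y=b]\le p\le\Pr[Y>0]$ and $q\le b$. For every buyer satisfying (L),*
$$\bar V(q)\,\bar W(p)\le L_\theta(Y).$$

In words, losing $q$ with probability $p$ has the same mean as $Y$, and every such buyer weakly prefers it.

*Proof.* The measure $S(t)\,dt/\mu$ on $[0,b)$ has total mass one, and $p$ is the geometric mean of $S$ under it. This gives the bounds on $p$. By Jensen's inequality,
$$\int_0^bS(t)^a\,dt=\mu\int_0^be^{(a-1)\log S(t)}\,\frac{S(t)\,dt}\mu\ge\mu p^{a-1}=qp^a\qquad(a\ge0). \tag{6}$$
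The case $a=0$ gives $q\le b$. If $p=1$, then $Y$ is constant and the claim is trivial. We assume $p<1$.

By (L), the log-log graphs of $\bar V$ and $\bar W$ have supporting lines at $q$ and $p$. Thus there are $\beta$ and $\delta$ with
$$\bar V(t)\ge\bar V(q)(t/q)^\beta\quad(t>0),\qquad\bar W(s)\ge\bar W(p)(s/p)^\delta\quad(0<s\le1). \tag{7}$$
Strict monotonicity gives $\beta,\delta>0$. Concavity gives $\bar V(t)\le\bar V(q)\,t/q$ for $t\ge q$, so $\beta\le1$.

The disutility is a nonnegative combination of values of $\bar V$, and also a nonnegative combination of values of $\bar W$. Applying the two bounds in (7) in turn, we obtain
$$L_\theta(Y)\ge\frac{\bar V(q)\bar W(p)}{q^\beta p^\delta}\int_0^bS(t)^\delta\,\beta t^{\beta-1}\,dt. \tag{8}$$

Put $f=S^{\delta/\beta}$ and $F(t)=\int_0^tf$. Since $f$ is nonincreasing, $F(t)\ge tf(t)$. As $\beta\le1$, it follows that
$$(F^\beta)'=\beta F^{\beta-1}f\le\beta t^{\beta-1}f^\beta\qquad\text{almost everywhere}.$$
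Integrating, and then using (6) with $a=\delta/\beta$, gives
$$\int_0^bS^\delta\,\beta t^{\beta-1}\,dt\ge\left(\int_0^bS^{\delta/\beta}\,dt\right)^{\beta}\ge q^\beta p^\delta .$$
Substituting this into (8) completes the proof. $\square$

The weighting function of Tversky and Kahneman [20], used in the experiments of [1], is not subproportional near $0$ when $\gamma<1$. The conclusion nevertheless holds for it under a natural restriction.

**Proposition 8.** *Suppose that $\bar V$ is geometrically convex and $\bar W(s)=s^\gamma/(s^\gamma+(1-s)^\gamma)^{1/\gamma}$, where $\gamma\in(0,1]$ is such that $\bar W$ is increasing. If $\mu\ge b/2$, then $\bar V(q)\bar W(p)\le L_\theta(Y)$.*

*Proof.* We have $p=\mu/q\ge\mu/b\ge1/2$, and we may assume $p<1$. With $r=(1-s)/s$, the elasticity of $\bar W$ at $s$ is
$$\gamma+\frac{r^{\gamma-1}-1}{1+r^\gamma}.$$
It is at most $\gamma$ for $s\le1/2$. On $[1/2,1)$, it is at least $\gamma$ and nondecreasing. Hence the log-log tangent at $p$ supports the entire graph. This gives (7), which is all that the proof of Theorem 7 requires of $\bar W$. $\square$

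The condition $\mu\ge b/2$ holds whenever at least half of the tickets win nothing.

### 4.3 The improvement algorithm

**Algorithm 1** (improvement of a lottery with losses $y_1,\dots,y_\ell$ and gains $x$).

1. If $\ell=0$, set $m=q=0$. Otherwise, set
$$m^*=\exp\left(1+\frac{\sum_iy_iz_i}{\sum_iy_i}\right),\qquad q=\frac{\sum_iy_i}{m^*},\qquad m=\lfloor m^*\rfloor .$$
2. Append $\ell-m$ zeros to $x$ and compute $\hat x$ as in Section 4.1.
3. Output the lottery $\hat u$ with $m$ losses of size $q$ and gains $\hat x$.

*Proof of Theorem 5(a).* For $\ell=0$, the claim is Theorem 6. Otherwise, let $Y$ be the loss of a random ticket and put $y_{\ell+1}=0$. Then $S(t)=i/N$ on $[y_{i+1},y_i)$. Since $1+z_i=i\log i-(i-1)\log(i-1)$, with $0\log 0=0$, summation by parts in (5) gives $Np=m^*$. The two definitions of $q$ therefore agree.

Theorem 7 gives $1\le m\le\ell$ and $q\le P(u)$. For a regular buyer, the new disutility is
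$$\bar V(q)\bar W(m/N)\le\bar V(q)\bar W(p)\le L_\theta(y).$$
Appending zeros changes neither $G_\theta$ nor the sum of the gains. By Theorem 6, $\hat u$ is canonical and $U_\theta(\hat u)\ge U_\theta(u)$. Finally, $\Pi(u)-\Pi(\hat u)=(m^*-m)q<q$. $\square$

For example, the algorithm maps the outcomes $(-5,-1,-1,-1,6)$ to $(-4,-4,0,0,6)$. The profit is unchanged and every regular buyer weakly prefers the second lottery, although neither is a mean-preserving spread of the other.

**Remark.** The loss of profit comes only from rounding $m^*$. It disappears if one further ticket may lose $q$ with probability $m^*-m$ and otherwise break even. With indivisible tickets, some loss is unavoidable. For the outcomes $(-2,-1)$, a canonical lottery with price at most $2$ and profit at least $3$ has two losses of at least $3/2$. A buyer with $\bar V(y)=\sqrt y$ and linear weighting strictly prefers the original.

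### 4.4 Analysis of the converse

*Proof of Theorem 5(b).* Suppose that $u$ has $m$ losses of size $q$ and $n=N-m$ gains with sum $C$. Then $0<C<mq$. We specify decision weights without normalizing them, since constant factors can be absorbed into $V$ and $\bar V$.

*Case (i): all gains are positive.* Choose $\alpha<1$ so close to $1$ that
$$\kappa:=\frac C{\alpha mq}<1\qquad\text{and}\qquad\Big(\frac1\alpha-1\Big)x_n<(1-\kappa)q. \tag{9}$$
Put $\xi_j=x_{\min\{j,n\}}$ for $j\in[N]$. This vector is rank-convex, because $x$ is rank-convex and nonincreasing. Define
$$V(t)=\frac{t^\alpha}\alpha,\qquad h_j=\xi_j^{1-\alpha},\qquad\bar V(t)=t,\qquad\bar W\Big(\frac sN\Big)=\kappa\max\Big\{s,\ m\Big(\frac sm\Big)^{2/\kappa}\Big\}.$$
This buyer is regular. We have $\bar h_i=\kappa$ for $i\le m$ and $\bar h_i\ge2$ for $i>m$. Also, $U_\theta(u)=C/\alpha-\kappa mq=0$.

Let $u'$ have $m'$ losses and price at most $q$. Then
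$$\Pi(u')+U_\theta(u')=\sum_{i\le m'}(1-\bar h_i)y_i'+\sum_{j\le N-m'}\big(h_jV(x'_j)-x'_j\big). \tag{10}$$
A loss term with $i\le m$ is at most $(1-\kappa)q$, with equality only if $y_i'=q$. A loss term with $i>m$ is negative. The $j$th gain term is at most $(1/\alpha-1)\xi_j$, with equality only if $x_j'=\xi_j$.

These bounds show that (10) is smaller than its value at $u$ if $m'>m$, or if $m'=m$ and $u'\ne u$. By (9), the same holds if $m'<m$. Hence every feasible $u'\neq u$ satisfies
$$\Pi(u')\le\Pi(u')+U_\theta(u')<\Pi(u).$$

*Case (ii): $x=(C,0,\dots,0)$.* Use the same $\bar V$ and $\bar W$ with $\kappa=C/(mq)$. Set $V(t)=t$ and $h=(1,\frac12,\dots,\frac12)$. This buyer is regular, and $U_\theta(u)=0$. Now (10) is at most $m(1-\kappa)q=\Pi(u)$. Equality requires that $u'$ have the same losses as $u$ and that $x'_j=0$ for $j\ge2$. A feasible $u'$ with $\Pi(u')\ge\Pi(u)$ must attain equality and have profit exactly $\Pi(u)$. Hence $x_1'=C$ and $u'=u$. $\square$

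### 4.5 Interpretation of the optimal lottery structure

**Corollary 9.** *Suppose that all buyers are regular. Then each of (1) and (2) has a canonical feasible solution whose value is within $B$ of the optimum. If the optimal value exceeds $B$, this solution can be chosen to be the unique optimum for a single regular buyer, under a cap equal to its price.*

*Proof.* If the optimal value is at most $B$, take the lottery whose outcomes are all zero. Otherwise, let $u$ be optimal, so that $\Pi(u)>B$. Everyone who accepts $u$ accepts $\hat u$, and $\Pi(\hat u)\ge\Pi(u)-B>0$. This proves the first claim. Since $\hat u$ has a loss and someone accepts it, it has a positive gain. Theorem 5(b) then applies. $\square$

A nonincreasing rank-convex vector first decreases strictly and then stays constant. Canonical lotteries therefore have the three parts found in [1], although a part may be degenerate. The ladder obeys a further restriction: its log-log slope is steepest at the jackpot and flattens toward the small prizes. The composition of a regular population affects the price, the odds, and the curve, but not this form.

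Theorem 5(a) compares utility levels, not merely their signs. It therefore also applies to infinite populations, to buyers with outside options, and to purchase probabilities that increase with utility.

## 5 Lottery design with participation constraints

### 5.1 Algorithms

Problem (2) has one nonconvex constraint for each buyer. Theorem 7 removes these nonconvexities together, and condition (G) is not needed.

**Theorem 10.** *Suppose that all buyers in $\Theta$ satisfy (L).*

1. *A feasible solution of (2) within $2B$ of the optimum is obtained by solving $N^2$ convex programs.*
2. *If $V_\theta(x)=x^{\alpha_\theta}$ and $\bar V_\theta(y)=\lambda_\theta y^{\beta_\theta}$ with $0<\alpha_\theta\le\beta_\theta\le1$ for all $\theta$, then $N$ convex programs give a feasible solution within $B$ of the optimum.*

*Each program has at most $N$ variables and $O(N+|\Theta|)$ constraints.*

*Proof.* Apply Step 1 of Algorithm 1 to an optimal lottery and pad its gains with zeros. The result is feasible, and its profit is lower by at most $B$. It therefore suffices to consider, for $m\in[N]$ and $q\in[0,B]$,
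$$\begin{aligned}\max\quad& mq-\sum_{j=1}^{N-m}x_j\\ \text{subject to}\quad& x_1\ge\dots\ge x_{N-m}\ge0,\\ &G_\theta(x)\ge\bar V_\theta(q)\,\bar W_\theta(m/N)\qquad(\theta\in\Theta).\end{aligned}$$
For fixed $(m,q)$, this is a convex program, because $G_\theta$ is concave. Rounding $q$ down to a multiple of $B/N$ preserves feasibility and costs at most $B$. Solving the programs for the $N$ positive multiples, and comparing with the zero lottery, proves the first claim.

Under the second hypothesis, the participation constraint reads
$$q\le\left(\frac{G_\theta(x)}{\lambda_\theta\bar W_\theta(m/N)}\right)^{1/\beta_\theta}.$$
The function $G_\theta^{1/\alpha_\theta}$ is a multiple of a weighted power mean of order $\alpha_\theta\le1$, so it is concave. Raising it to the power $\alpha_\theta/\beta_\theta\le1$ preserves concavity. Hence the program is jointly convex in $(q,x)$ for each $m$. $\square$

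The error per ticket is at most $2B/N$, whatever the number of buyers.

### 5.2 Failure without subproportionality

Smooth strictly concave weighting functions are inverse S-shaped in the sense of [1], with inflection point $1$. For one buyer without a price cap, a single loss level is optimal for such weights [1]. For a population, it can be far from optimal.

**Proposition 11.** *Let $N=4^KM$ with positive integers $K$ and $M$, and let $B=1$. There are $K$ buyers who satisfy (G), have power value functions, and have strictly concave $\bar W$, with the following property. The optimal value of (2) is at least $(3K-2)M/4$, whereas every feasible lottery with a single loss level has profit at most $2^{14}M$.*

*Proof.* For $i=0,\dots,K-1$, put $s_i=4^{i-K}$ and define buyer $i$ by
$$V(x)=(4^Kx)^{1/4},\qquad W(p)=p,\qquad\bar V_i(y)=\frac{2^i\sqrt y}{4(1+s_i)},\qquad\bar W_i(p)=\frac{(1+s_i)p}{p+s_i}.$$
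Use the loss levels $4^{-k}$ for $k=0,\dots,K-1$, with exactly $4^kM$ tickets losing at least $4^{-k}$. Give each of the remaining $3N/4$ tickets the gain $4^{-K}$. Then $G=3/4$, and
$$L_i\le\frac{2^i}4\sum_{k\ge0}2^{-k}\min\{1,4^{k-i}\}\le\frac34 .$$
All buyers accept, and the profit is $M+\frac34(K-1)M-\frac34M=(3K-2)M/4$.

Now consider a feasible lottery with $m$ losses of size $q\le1$ and total gain $C$. If $m\le M$, its profit is at most $M$. Otherwise, choose $i$ with $4^iM\le m\le4^{i+1}M$. Then
$$L_i\ge\frac{2^i\sqrt q}8\ge\frac1{16}\sqrt{\frac{mq}M},$$
while Jensen's inequality gives $G\le(C/M)^{1/4}$. With $t=\sqrt{C/M}$, acceptance by buyer $i$ implies $mq/M\le256t$. The profit is at most $(256t-t^2)M\le2^{14}M$. $\square$

Taking $M=1$ gives a ratio of $\Omega(\log N)$. Fixing a large $K$ gives a shortfall linear in $N$.

## 6 Prize design without knowledge of the buyers

Suppose that the losses are fixed and $n$ tickets remain for gains. A seller who knew the buyer could tailor those gains. We determine how much more a single table must cost to do equally well for all regular buyers. Define
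$$x_j^\star=\frac e{j\,\max\{1,\ \min\{\log j,\ \log(n/j)\}\}}\qquad(j\in[n]).$$
This vector is nonincreasing. Comparison with an integral gives $\sum_jx_j^\star=O(\log\log n)$.

**Theorem 12.** *Let $C>0$. For every buyer satisfying (G) and every vector $x$ of $n$ gains with sum at most $C$,*
$$G_\theta(Cx^\star)\ge G_\theta(x).$$
*Any vector of $n$ gains with this property in place of $Cx^\star$ has sum $\Omega(C\log\log n)$.*

*Proof.* Condition (G) is invariant under rescaling money, so we take $C=1$.

*Upper bound.* By Theorem 6, it suffices to show $\hat x_j\le x^\star_j$ for all $j$. This is clear if $\hat x=(c,0,\dots,0)$, so assume that $\hat x$ is positive. Put $b_i=e^{z_i}\hat x_i$. Since $\log b_i$ is convex in $z_i$, either $b_i\ge b_j$ for all $i\le j$, or $b_i\ge b_j$ for all $i\ge j$.

We have $i/e\le e^{z_i}\le i$, so $b_i\ge b_j$ implies $\hat x_i\ge j\hat x_j/(ei)$. Summing over the relevant range of $i$ gives
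$$1\ge\frac{j\hat x_j}e\min\{\log j,\ \log(n/j)\}.$$
Monotonicity also gives $j\hat x_j\le1$. Hence $\hat x_j\le x_j^\star$.

*Lower bound.* Let $w$ be a vector with the stated property. For an integer $k$ with $2\le k\le\log_2\log n$, put $\varepsilon=2^{-k}$. Consider $V(x)=\sqrt x$ and $W(p)=p^{1/2-\varepsilon}$, which satisfy (G). After multiplying the weights by $N^{1/2-\varepsilon}$, we have
$$\tfrac14\,j^{-1/2-\varepsilon}\le h_j\le j^{-1/2-\varepsilon}.$$
The gains $x_j=h_j^2/\|h\|_2^2$ are nonincreasing, have sum one, and have value
$$\|h\|_2\ge\frac14\left(\frac{1-n^{-2\varepsilon}}{2\varepsilon}\right)^{1/2}\ge\frac1{8\sqrt\varepsilon}.$$
Therefore the vector $f^{(k)}_j=\sqrt\varepsilon\,j^{-1/2-\varepsilon}$ satisfies $\sum_jf^{(k)}_j\sqrt{w_j}\ge1/8$.

For $\varepsilon'=2^{-k'}$,
$$\langle f^{(k)},f^{(k')}\rangle\le\sqrt{\varepsilon\varepsilon'}\Big(1+\frac1{\varepsilon+\varepsilon'}\Big)\le2\cdot2^{-|k-k'|/2}.$$
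If $K$ is the number of indices $k$, then $\|\sum_kf^{(k)}\|_2^2=O(K)$. The Cauchy–Schwarz inequality gives $(K/8)^2\le O(K)\sum_jw_j$. Thus $\sum_jw_j=\Omega(K)=\Omega(\log\log n)$. $\square$

## 7 Conclusion and discussion

We have determined, up to the price of one ticket, which lotteries a seller needs for populations of regular CPT buyers. They have one loss level and rank-convex gains. The replacement of an arbitrary lottery by one of this form requires no estimate of the preferences. Under a price cap, every profitable canonical lottery with a positive gain is needed for some buyer.

The results have limits. Regularity excludes value functions for losses with decreasing elasticity, such as the exponential one. For the Tversky–Kahneman weighting function, we proved only the statement on losses, and only when the average loss is at least half the price. We characterized near-optimal solutions of (1), but our convex programs solve (2) and do not select which buyers to serve.

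Menus of lotteries are a natural direction for future work. Improving one item may attract buyers away from a more profitable item, so Theorem 5 does not directly apply to them.
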